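# MINIMUM HALFSPACE DISTANCE ESTIMATES AND TUKEY'S MEDIAN ARE HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance (MD) estimate based on the halfspace metric is robust over halfspace neighborhoods of the model, with bias bounds free of the dimension. Donoho and Liu (1988) asked how such estimates can be computed efficiently. We show that for general symmetric location models, with the dimension and the shape as part of the input, they admit no nontrivial polynomial-time approximation unless NP = RP.

Fix any small $\varepsilon>0$. Given data within halfspace distance $\varepsilon$ of a translate of a known centrosymmetric distribution, it is hard to find a translate within distance $1-\varepsilon$. Given data for which some point has Tukey depth $\frac12-\varepsilon$, it is hard to find a point of depth $\varepsilon$. Similar results hold for the semiparametric MD estimate and the projection median.

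These results follow from one lower bound for all polynomial-time estimators, equivariant or not. It holds for iid sampling from smooth distributions whose condition number is bounded in terms of $\varepsilon$ alone. By contrast, at the normal location model with known scatter, the MD bias bound is attainable in polynomial time up to a factor $O(\log(1/\varepsilon))$.

*Key words and phrases.* Minimum distance; halfspace metric; Tukey depth; outlyingness; hardness of approximation; probabilistically checkable proofs.

## 1. Introduction

A location estimate in $\mathbf R^d$ ought to be near the middle of the data in every one-dimensional projection. Tukey's (1975) median is designed to achieve this. So is the MD estimate of Donoho and Liu (1988), which minimizes the largest Kolmogorov distance between projections of the data and of the model. Their bias bounds do not deteriorate with the dimension, and they have become benchmarks for robust estimation [Chen, Gao and Ren (2018); Zhu, Jiao and Steinhardt (2022)].

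Can that robustness be obtained by an efficient algorithm? Donoho and Liu left the question open. It involves two different tasks:

(1) *Evaluation.* Given a candidate center, find the projection in which it fits worst.

(2) *Search.* Find a center that fits tolerably in every projection, given that some center fits very well.

Task (1) has long been known to be NP-hard, and this is often quoted as the reason why such estimates are intractable. But an estimator has only to perform task (2), and a good center may be easy to find although it is hard to certify. Indeed, efficient estimators with dimension-free bias are now known for several models [Diakonikolas et al. (2019); Lai, Rao and Vempala (2016)].

We prove that task (2) is intractable, with the widest possible constant gap. Call a task *hard* if NP = RP follows from any randomized polynomial-time algorithm that performs it with at least inverse polynomial probability. For each fixed $\varepsilon\in(0,\frac14)$, the following tasks are hard.

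- Given data within halfspace distance $\varepsilon$ of a translate of a given centrosymmetric distribution, find a translate within distance $1-\varepsilon$. Every translate is within distance 1.
- Given data within halfspace distance $\varepsilon$ of some centrosymmetric distribution, find the center of one within distance $\frac12-\varepsilon$. Every point is the center of one within distance $\frac12$.
- Given data for which some point has Stahel–Donoho outlyingness at most $\varepsilon$, find a point of outlyingness at most $1/\varepsilon$.

The hard data sets are iid samples from smooth distributions. All their projections have variances between 1 and a constant depending only on $\varepsilon$.

*Contents of this paper.* Sections 2 and 3 give background on MD estimation and on computational complexity. Section 4 states the main theorem and describes the reduction. Section 5 treats other models and estimates. Section 6 gives a positive result for the normal location model. Section 7 discusses scope and earlier work, and Section 8 contains the proofs.

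*An application.* The *depth* of $t$ in a data set is the smallest fraction of the data in a closed halfspace containing $t$. Tukey's median maximizes it.

**PROPOSITION 1.1.** *Fix $\varepsilon\in(0,\frac14)$. Given $d$ and a finite data set in $\mathbf Q^d$ for which some point has depth at least $\frac12-\varepsilon$, it is hard to find a point of depth at least $\varepsilon$.*

A point has depth greater than $\varepsilon$ exactly when it stays in the convex hull of the data whichever fraction $\varepsilon$ is discarded. So it is hard to find a point that survives every deletion of 1% of the data, even when some point survives every deletion of 49%. Depth of order $1/d$ is always attainable in polynomial time [Cherapanamjeri (2024)].

## 2. Background on minimum distance estimation

*Metric.* The halfspace metric is
$$\mu(P,P')=\sup_{u,c}\,\bigl|P\{x:\langle u,x\rangle\le c\}-P'\{x:\langle u,x\rangle\le c\}\bigr|.$$
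By Vapnik–Chervonenkis theory, the empirical measure $\hat P$ of $n$ observations from any $P$ satisfies $E\mu(\hat P,P)=O(\sqrt{d/n})$.

*Models.* Let $P_0$ be a distribution on $\mathbf R^d$, and let $P_t$ be its translate by $t$. The data come from $P$. Call the pair $(P,P_0)$ *$\kappa$-regular* if:

- $P_0$ is a mixture of centered normal distributions;
- each of $P$ and $P_0$ is the convolution of $N(0,I)$ with another distribution;
- under each of them, $E\langle u,X\rangle^2\le\kappa\|u\|^2$ for all $u$.

Then $P_0$ is centrosymmetric, and its projections have positive, bounded, unimodal densities.

*Bias.* We measure the error in each direction against the spread of the model in that direction. For $N\sim P_0$, let $s_\alpha(u)$ be the $\alpha$-quantile of $|\langle u,N\rangle|$.

The halfspace with normal $u$ whose boundary passes through $(t+\theta)/2$ shows that
$$\mu(P_t,P_\theta)\ge\Pr\{|\langle u,N\rangle|\le|\langle u,t-\theta\rangle|/2\}.$$
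Hence, for a regular pair and $0<\alpha<1$,
$$\mu(P_t,P_\theta)\le\alpha\quad\text{implies}\quad|\langle u,t-\theta\rangle|\le 2s_\alpha(u)\ \text{ for all }u.\tag{2.1}$$
Halfspaces with $t$ on the boundary give, for $0<\alpha<\frac12$,
$$t\text{ has depth at least }\alpha\text{ in }P_\theta\quad\text{implies}\quad|\langle u,t-\theta\rangle|\le s_{1-2\alpha}(u)\ \text{ for all }u.\tag{2.2}$$

The MD estimate $\hat\theta$ minimizes $\mu(\hat P,P_t)$. If $\mu(P,P_\theta)\le\varepsilon$, the triangle inequality gives Donoho and Liu's bound
$$\mu(P_{\hat\theta},P_\theta)\le2\varepsilon+2\mu(\hat P,P).\tag{2.3}$$
Thus $O(d/\varepsilon^2)$ observations suffice, with high probability, for $|\langle u,\hat\theta-\theta\rangle|\le2s_{3\varepsilon}(u)$ in all directions.

## 3. Background on computational complexity

A *polynomial-time estimator* is a randomized algorithm that runs in time polynomial in $d$ and returns a point of $\mathbf Q^d$. It may request independent draws from $P$ and from $P_0$, rounded to as many binary digits as it chooses.

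We use three known results. Boolean values are written $\pm1$.

**(A) Unique solutions** [Valiant and Vazirani (1986)]. Given a Boolean formula with exactly one satisfying assignment, it is hard to find that assignment.

**(B) Codes** [Justesen (1972)]. There are a constant $\eta\in(0,\frac1{12})$ and binary codes $w\mapsto\operatorname{Enc}(w)$, for messages of every length, with polynomial-time encoding and polynomial-time correction of any fraction $6\eta$ of errors.

**(C) Assignment testers** [Dinur (2007), Section 9; the notion is due to Ben-Sasson et al. (2006) and Dinur and Reingold (2006)]. There are constants $q$ and $\rho>0$ for which the following holds. A Boolean circuit can be converted in polynomial time into a list of constraints. Each constraint involves $q$ Boolean variables, taken from the inputs of the circuit and some auxiliary variables. Moreover:

- every accepted input extends to an assignment satisfying all the constraints;
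- if an assignment violates a fraction $\gamma$ of the constraints and the circuit accepts some input, then the input part of the assignment differs from an accepted input in at most a fraction $\gamma/\rho$ of its positions.

## 4. Intractability of MD

### 4.1. The main theorem

The requirement in the theorem is much weaker than what MD delivers. It allows an error of any fixed multiple of an extreme quantile.

**THEOREM 4.1.** *For every $\varepsilon\in(0,\frac14)$ and $M\ge2$ there is $\kappa<\infty$ with the following property. Suppose that a polynomial-time estimator, whenever $(P,P_0)$ is $\kappa$-regular and $\mu(P,P_\theta)\le\varepsilon$, returns with probability at least $1/\operatorname{poly}(d)$ a point $t$ such that*
$$|\langle u,t-\theta\rangle|\le M\,s_{1-\varepsilon}(u)\quad\text{for all }u.\tag{4.1}$$
*Then* NP = RP.

The difficulty is that we must construct distributions that are close to the model in *all* directions, without knowing where they are centered. We do this in two steps. We first represent the solution of a formula by a vector $v$. Then, for any poor guess $b$ at $v$, we build a distribution whose center separates $b$ from $v$.

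### 4.2. A linear test

Suppose that a formula has a unique satisfying assignment $w$. Let $k$ be the length of $\operatorname{Enc}(w)$, and put
$$x=(1,\dots,1,\operatorname{Enc}(w))\in\{\pm1\}^{2k}.$$
For a vector $f$ with at least $2k$ coordinates, define
$$\Delta(f)=\min_{c\in\mathbf R}\frac1{2k}\sum_{i=1}^{2k}|f_i-cx_i|.$$

**PROPOSITION 4.2.** *For each $\delta\in(0,\frac1{10})$ there are constants $\tau>0$ and $C<\infty$ for which the following holds. From a formula one can construct, in polynomial time, a diagonal inner product on some $\mathbf R^d$ and a polynomial-time sampler for a random list $\mathcal L$ of linear forms. Put $V(f)=\sum_{\lambda\in\mathcal L}\lambda(f)^2$. If the formula has a unique satisfying assignment, then:*

(a) *For all $f$, $EV(f)\le C\|f\|^2$ and $\Delta(f)\le\|f\|$.*

(b) *There is a vector $v$ with $v_i=x_i$ for $i\le2k$, $\|v\|^2\le2$, and $\Pr\{V(v)=0\}\ge1-\delta$.*

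(c) *If $\Delta(f)>\delta\|f\|$, then $\Pr\{V(f)\ge\tau^2\|f\|^2\}\ge1-\delta$.*

In what follows, norms and standard normal vectors refer to this inner product, and linear forms are identified with vectors. The estimator receives its data in orthonormal coordinates.

### 4.3. A center as a separating hyperplane

Put
$$h=1+6M/\sqrt\varepsilon,\qquad\delta=\varepsilon\eta/(6h),\tag{4.2}$$
and apply Proposition 4.2. Let $A=\sum_{\lambda\in\mathcal L}\xi_\lambda\lambda$, where the $\xi_\lambda$ are independent standard normal variables. Given $\mathcal L$, the variable $\langle A,f\rangle$ is $N(0,V(f))$.

Fix a vector $b$. Let $A'$ have the law of $A$ conditioned on
$$|\langle A,b\rangle|\ge\tau\eta/2.\tag{4.3}$$
Take $A$, $A'$ and two standard normal vectors $G$, $G'$, all independent. Define
$$Y=\frac{A'}{\langle A',b\rangle},\qquad Z=G+\frac{A}{\delta\tau},\qquad N=Z-\langle Z,b\rangle Y+G',$$
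and
$$P_0=\operatorname{law}(N),\qquad P=\operatorname{law}(hY+N).\tag{4.4}$$
Sampling from these distributions requires $b$, but not $w$ or $v$.

**PROPOSITION 4.3.** *There are constants $\kappa$ and $B$, depending only on $\varepsilon$ and $M$, for which the following holds. Suppose that the formula has a unique satisfying assignment, $\|b\|\le3$ and $\Delta(b)>\eta$. Then:*

(i) *The event* (4.3) *has probability at least $\frac12$, and $(P,P_0)$ is $\kappa$-regular.*

(ii) *There is a $\theta$ with $\langle\theta,b\rangle=h$, $\langle\theta,v\rangle=0$ and $\mu(P,P_\theta)\le\varepsilon$.*

(iii) *Every $t$ satisfying* (4.1) *for this $\theta$ has $\langle t,b-v\rangle\ge1$ and $\|t\|\le B$.*

By (iii), a short step from $b$ in the direction $-t$ moves closer to $v$. A bounded number of such steps reveals $w$.

### 4.4. Finite data sets

Sampling converts Theorem 4.1 into Proposition 1.1, and into the following statement about the MD estimate itself.

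**COROLLARY 1.** *Fix $\varepsilon\in(0,\frac14)$. Let $\hat P$ and $R$ be the empirical measures of two given data sets in $\mathbf Q^d$, with $R$ centrosymmetric about 0. Given that $\mu(\hat P,R_\theta)\le\varepsilon$ for some translate $R_\theta$, it is hard to find $t$ with $\mu(\hat P,R_t)\le1-\varepsilon$.*

## 5. Generalizations

### 5.1. Location–scatter and semiparametric models

Enlarging the model does not help.

**COROLLARY 2.** *In the setting of Corollary 1, it is hard to find the center of any centrosymmetric distribution within distance $\frac12-\varepsilon$ of $\hat P$.*

This covers every model that consists of centrosymmetric distributions and contains the translates of $R$. Examples are the location–scatter family generated by $R$ and Donoho and Liu's semiparametric model of all centrosymmetric distributions.

Their strip metric lies between $\mu$ and $2\mu$. Corollaries 1 and 2 therefore hold for it as well.

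### 5.2. Outlyingness

The Stahel–Donoho outlyingness of $t$ is
$$O(t)=\sup_{u\ne0}\frac{|\langle u,t\rangle-\operatorname{med}(u)|}{\operatorname{MAD}(u)},$$
where $\operatorname{med}(u)$ and $\operatorname{MAD}(u)$ are the median and the median absolute deviation of the projected data. The projection median minimizes $O$ [see Adrover and Yohai (2002)].

**COROLLARY 3.** *Fix $\varepsilon\in(0,\frac14)$ and $K\ge1$. Given a data set for which some $\theta$ has $O(\theta)\le\varepsilon$, it is hard to find $t$ with $O(t)\le K$.*

## 6. The normal location model

The shape $P_0$ in Theorem 4.1 depends on the formula. Some freedom of shape is needed, because the theorem fails for $P_0=N(0,I)$.

**PROPOSITION 6.1.** *There are absolute constants $\varepsilon_0$ and $C$, and a polynomial-time algorithm, with the following property. Given $\varepsilon\le\varepsilon_0$ and a data set with $\mu(\hat P,N(\theta,I))\le\varepsilon$, the algorithm returns $t$ with $\|t-\theta\|\le C\varepsilon\log(1/\varepsilon)$.*

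By (2.1) and the triangle inequality, the MD estimate has error $O(\varepsilon)$ here. The algorithm is essentially that of Cheng, Diakonikolas and Ge (2019). What we add is that closeness in the halfspace metric is enough for it to work.

## 7. Discussion

### 7.1. Implications

Donoho and Liu showed that robustness over a chosen neighborhood can be had by minimizing the corresponding distance. Unless NP = RP, there is no general efficient substitute for this principle in the halfspace metric. In the sense of (4.1), the breakdown point of polynomial-time estimators over halfspace neighborhoods tends to zero with the dimension. Polynomially many extra observations do not help. Neither does permission to output a polynomially long list of candidates, since one can choose from the list at random.

The theorem has limits.

- Contamination is measured in the halfspace metric. We make no claim about the smaller gross-error neighborhoods of exactly symmetric distributions.
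- Error is standardized in each direction, and $\kappa$ grows rapidly as $\varepsilon\to0$. There is thus no conflict with algorithms whose error is measured against the largest directional spread.
- The constant $\varepsilon$ is fixed. We do not determine the best attainable depth between order $1/d$ and $o(1)$.
- Approximation of the MD estimate in the normal model with unknown scatter is not settled here.

### 7.2. Innovations

Two devices may be useful elsewhere.

The first is *masking*. In (4.4), the noise $Z$ is usually large in every direction in which the shift $hY$ could be seen to differ from $\theta$. It is usually small in the direction $v$. A bound on all projections thereby reduces to the soundness of a single test.

The second is to use an estimator as a separation oracle. No single answer has to reveal the solution. Each answer only has to improve the current guess.

### 7.3. Relation to earlier work

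Johnson and Preparata (1978) proved that evaluating depth is NP-hard. Amaldi and Kann (1995), Feldman et al. (2009) and Guruswami and Raghavendra (2009) proved strong inapproximability for finding a best halfspace. These results concern task (1). Bernholt (2006) showed that several robust estimates are hard to compute exactly. On the positive side, Clarkson et al. (1996) found points of depth of order $1/d^2$, and Cherapanamjeri (2024) improved this to order $1/d$. We know of no earlier result excluding the efficient discovery of a point of constant depth when one exists.

The closest lower bounds for robust estimation rest on other hypotheses. Hardt and Moitra (2013) and Hopkins and Li (2019) assume forms of the small-set expansion hypothesis. Brennan and Bresler (2020) assume variants of the planted clique conjecture. Diakonikolas, Kane and Stewart (2017) restrict attention to statistical query algorithms. These papers treat other models, including gross errors and variation neighborhoods, and our theorem does not subsume their results.

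Several ingredients are borrowed. Encoding proofs as sparse solutions of linear equations goes back to Arora et al. (1997). The coordinates in Proposition 4.2 are a signed version of the lifting of Sherali and Adams (1990). Conditioning until nothing more is learned is a familiar rounding idea [Barak, Raghavendra and Steurer (2011)]. The update of $b$ is Agmon's (1954) relaxation method. Proposition 6.1 uses a minimax argument as in Steinhardt, Charikar and Valiant (2018), and Gaussian rounding as in Diakonikolas, Kane and Pensia (2020) and Depersin and Lecué (2022).

## 8. Proofs of results

**PROOF OF PROPOSITION 4.2.** Using (B), build a circuit that accepts exactly the strings $(1,\dots,1,\operatorname{Enc}(w))$ for which $w$ satisfies the formula. It decodes, re-encodes, compares, and evaluates the formula. Apply (C) to this circuit. Number the input variables $1,\dots,2k$, and discard unused auxiliary variables. Under our hypothesis, $x$ is the only accepted input.

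Put $a=2^{q+1}$ and $L=2\delta^{-1}\log(1/\delta)$. Choose an integer $T$ so large that $\delta a^T\ge1$ and
$$\beta:=\frac{6L}T+\frac{36L^2}{\rho T}\le\frac{\delta^2}{36}.\tag{8.1}$$
Set $\tau_j=(\delta/4)(2a)^{-j}$ and $\tau=\tau_T$.

*Coordinates.* A *query* $Q$ consists of an input index $i_0$ and a constraint, with variables $i_1,\dots,i_q$. A random query chooses the index and the constraint uniformly and independently.

An *answer* is a string $\alpha=(\alpha_0,\dots,\alpha_q)\in\{\pm1\}^{q+1}$. It is *admissible* for $Q$ if $(\alpha_1,\dots,\alpha_q)$ satisfies the constraint.

A *history* $H$ over a sequence $S$ of queries assigns an admissible answer to each query of $S$. The *children* of $H$ under a further query $Q$ are the histories $HQ\alpha$, with $\alpha$ admissible for $Q$.

A vector $f$ has a coordinate $f(H)$ for each history of length at most $T$. It also has a coordinate $f(H,i)$ for each history of length less than $T$ and each variable $i$. The first $2k$ coordinates are $f_i=f(\varnothing,i)$, where $\varnothing$ is the empty history. Since $T$ is constant, the dimension is polynomial.

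*The test.* Let $S$ have length less than $T$. The *checks* at $(S,Q)$ are the linear forms
$$f(H)-\sum_\alpha f(HQ\alpha),\tag{8.2}$$
$$f(H,i_l)-\sum_\alpha\alpha_lf(HQ\alpha),\qquad0\le l\le q,\tag{8.3}$$
for each $H$ over $S$, together with
$$f_{i_0}-\sum_{H\text{ over }S}f(H,i_0).\tag{8.4}$$
Sums over $\alpha$ range over admissible answers.

A *run* draws independent queries $Q_1,\dots,Q_T$. It contains the checks at $((Q_1,\dots,Q_j),Q_{j+1})$ for $0\le j<T$, and one further form, the *probe*. To generate the probe, draw $T$ answers uniformly and independently. If all are admissible, the probe is $f\mapsto f(H)$ for the resulting history $H$. Otherwise it is the zero form.

The list $\mathcal L$ consists of the forms in $r=\lfloor\delta a^T\rfloor$ independent runs.

Let $J$ be the set of coordinates occurring in the checks of a random run. It includes any coordinate used by the probe. Let $m=m(q,T)$ bound both $|J|$ and the number of forms in a run. Define
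$$\|f\|^2=\frac1{2k}\sum_{i\le2k}f_i^2+\frac1mE\sum_{e\in J}f_e^2.$$
Every coordinate has positive weight, and the weights are computable in polynomial time.

*Proof of (a).* Each form in a run has coefficients $0,\pm1$ and is supported on $J$. By Cauchy–Schwarz, $EV(f)\le rm^3\|f\|^2$. Taking $c=0$ in the definition of $\Delta$ gives $\Delta(f)\le\|f\|$.

*Proof of (b).* Extend $x$ to an assignment $z$ satisfying all the constraints. Let $v(H)=1$ if all the answers in $H$ agree with $z$, and $v(H)=0$ otherwise. Put $v(H,i)=v(H)z_i$.

Exactly one history over each sequence of queries agrees with $z$. Hence all checks vanish at $v$, and each probe is nonzero at $v$ with probability $a^{-T}$. It follows that $\Pr\{V(v)\ne0\}\le ra^{-T}\le\delta$. All coordinates of $v$ lie in $[-1,1]$, so $\|v\|^2\le2$.

*Proof of (c).* Let $\|f\|=1$, and suppose that $\Pr\{V(f)<\tau^2\}>\delta$. We must show that $\Delta(f)\le\delta$.

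Let $p$ be the probability that a single run contains a form with $|\lambda(f)|\ge\tau$. Then $(1-p)^r>\delta$. Since $r\ge\delta a^T/2$,
$$p\le La^{-T}.\tag{8.5}$$

Call a history of length $j$ *live* if $|f(H)|\ge\tau_j$. Call $(S,Q)$ *clean* if all its checks are less than $\tau$ in absolute value at $f$. A run is clean if all its steps are. Let $\nu_j$ be the number of live histories over $(Q_1,\dots,Q_j)$.

At a clean step every live history has a live child. Otherwise (8.2) would give $|f(H)|<a\tau_{j+1}+\tau\le\tau_j$. Hence $\nu_0\le\nu_1\le\dots\le\nu_T$ in a clean run.

The probe is at least $\tau$ in absolute value with probability $a^{-T}E\nu_T$. By (8.5), therefore, $E\nu_T\le L$. Also by (8.5), a run is unclean with probability at most $La^{-T}$. Since $\nu_j\le a^T$, we obtain
$$E\nu_j\le2L\quad\text{for every }j.$$

Call a step *quiet* if it is clean and $\nu_{j+1}=\nu_j$. A clean run has at most $\nu_T$ steps that are not quiet, and any run has at most $T\le a^T$. The expected number of such steps is thus at most $2L$. So for some $j<T$, the step from $j$ to $j+1$ fails to be quiet with probability at most $2L/T$.

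Apply Markov's inequality twice, each time with exceptional probability at most $\frac13$. This gives a sequence $S$ of length $j$ such that:

- there are at most $6L$ live histories over $S$;
- for random $Q$, the step $(S,Q)$ is quiet with probability at least $1-6L/T$.

Fix this $S$. For each live $H$ over $S$, define an assignment by
$$z^H_i=\operatorname{sign}\bigl(f(H,i)f(H)\bigr),\qquad\operatorname{sign}(0)=1.$$

Suppose that $(S,Q)$ is quiet. Then each live $H$ has exactly one live child, and the other histories have none. If $HQ\alpha$ is the live child of a live $H$, then (8.2) and (8.3) give, for $0\le l\le q$,
$$|f(H,i_l)-\alpha_lf(H)|<2(a-1)\tau_{j+1}+2\tau\le\tau_j.\tag{8.6}$$
As $|f(H)|\ge\tau_j$, this implies $z^H_{i_l}=\alpha_l$. In particular, $z^H$ satisfies the constraint of $Q$.

If $H$ is not live, (8.3) gives $|f(H,i_0)|<a\tau_{j+1}+\tau\le\tau_j$. There are at most $a^j$ histories over $S$. Combining these bounds with (8.4), we find that for quiet $(S,Q)$,
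$$\Bigl|f_{i_0}-\sum_{H\text{ live}}z^H_{i_0}f(H)\Bigr|\le a^j\tau_j+\tau\le\delta/2.\tag{8.7}$$

Each $z^H$ violates at most a fraction $6L/T$ of the constraints. By (C), it differs from $x$ on at most a fraction $6L/(\rho T)$ of the inputs. Put $c=\sum_{H\text{ live}}f(H)$. A union bound over the live histories, with (8.1) and (8.7), shows that
$$|f_i-cx_i|\le\delta/2$$
for all but a fraction $\beta$ of the input indices.

The mean of $f_i^2$ over the inputs is at most 1, and $\beta\le\frac12$. So some nonexceptional index has $|f_i|\le\sqrt2$, whence $|c|\le2$. Applying Cauchy–Schwarz on the exceptional indices,
$$\Delta(f)\le\delta/2+(1+|c|)\sqrt\beta\le\delta.\qquad\square$$

**PROOF OF PROPOSITION 4.3.** By (4.2), $\delta\le\eta/3$ and $3\delta\le\varepsilon/2$. For any $f$, put
$$f'=f-\langle Y,f\rangle b.$$
Then
$$\langle N,f\rangle=\langle Z,f'\rangle+\langle G',f\rangle.\tag{8.8}$$

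(i) We have $\Delta(b)>\eta\ge\delta\|b\|$, and $\|b\|\ge\Delta(b)>\eta$. By Proposition 4.2(c), $V(b)\ge\tau^2\eta^2$ with probability at least $1-\delta$. A standard normal variable exceeds $\frac12$ in absolute value with probability greater than $0.6$. Thus (4.3) has probability at least $0.6(1-\delta)\ge\frac12$. Consequently,
$$\langle Y,b\rangle=1,\qquad\Pr\{\langle Y,v\rangle\ne0\}\le2\delta,\qquad E\langle Y,f\rangle^2\le\frac{8C}{\tau^2\eta^2}\|f\|^2.\tag{8.9}$$

Since $Z$ is independent of $Y$,
$$E\langle Z,f'\rangle^2\le\bigl(1+C/(\delta\tau)^2\bigr)E\|f'\|^2,\qquad\|f'\|\le\|f\|+3|\langle Y,f\rangle|.$$
With (8.8) and (8.9), this bounds the second moments of both $N$ and $hY+N$ by $\kappa\|f\|^2$, for a constant $\kappa=\kappa(\varepsilon,M)$.

Both vectors contain the independent summand $G'$. Given $Y$ and the list $\mathcal L$ used in $A$, the vector $N$ is centered normal. So the pair is $\kappa$-regular.

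(ii) The function $\Delta$ is a seminorm, with $\Delta(v)=0$ and $\Delta(b)>\eta$. By the Hahn–Banach theorem there is a vector $\varphi$ such that
$$\langle\varphi,b\rangle=1,\qquad|\langle\varphi,f\rangle|\le\Delta(f)/\eta\quad\text{for all }f.$$
Put $\theta=h\varphi$. Then $\langle\theta,b\rangle=h$, $\langle\theta,v\rangle=0$ and $\|\theta\|\le h/\eta$.

Fix $f\ne0$ and condition on $Y$. This fixes $f'$. The projections of $hY+N$ and $\theta+N$ on $f$ differ by a constant, of size
$$|\langle hY-\theta,f\rangle|=h|\langle\varphi,f'\rangle|\le h\Delta(f')/\eta.\tag{8.10}$$
Given also $\mathcal L$, (8.8) shows that $\langle N,f\rangle$ is centered normal, with variance
$$\sigma^2=\|f'\|^2+V(f')/(\delta\tau)^2+\|f\|^2.$$

We claim that $\sigma\ge\Delta(f')/\delta$ with probability at least $1-\delta$ over $\mathcal L$. If $\Delta(f')\le\delta\|f'\|$, the first term of $\sigma^2$ gives this always. Otherwise Proposition 4.2(c) applies, since $\mathcal L$ is independent of $f'$. The second term then gives $\sigma\ge\|f'\|/\delta\ge\Delta(f')/\delta$ with the required probability.

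Shifting a normal distribution by $y$ changes its distribution function by at most $|y|/\sigma$. Use (8.10), and average over $\mathcal L$ and $Y$. The Kolmogorov distance between the two projections is at most
$$\delta+h\delta/\eta\le\varepsilon.$$
As $f$ was arbitrary, $\mu(P,P_\theta)\le\varepsilon$.

(iii) For $f=b$ we have $f'=0$, so $\langle N,b\rangle=\langle G',b\rangle$. This has variance at most 9. By Chebyshev's inequality, $s_{1-\varepsilon}(b)\le3/\sqrt\varepsilon$.

For $f=v$, both $\langle Y,v\rangle$ and $\langle A,v\rangle$ vanish outside an event of probability $3\delta\le\varepsilon/2$. When they vanish, $\langle N,v\rangle=\langle G+G',v\rangle$, a variable of variance at most 4. Therefore
$$\Pr\{|\langle N,v\rangle|>3/\sqrt\varepsilon\}\le\varepsilon/2+4\varepsilon/9<\varepsilon,$$
and $s_{1-\varepsilon}(v)\le3/\sqrt\varepsilon$.

Now (4.1) yields
$$\langle t,b-v\rangle\ge h-6M/\sqrt\varepsilon=1.$$
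Finally, $s_{1-\varepsilon}(u)\le\sqrt{\kappa/\varepsilon}\,\|u\|$. Taking $u=t-\theta$ in (4.1) gives
$$\|t\|\le h/\eta+M\sqrt{\kappa/\varepsilon}=:B.\qquad\square$$

**PROOF OF THEOREM 4.1.** Take $\kappa$ and $B$ from Proposition 4.3. We use the supposed estimator to solve problem (A).

Let $\Pi$ be the map that resets the first $k$ coordinates to 1. Since the inner product is diagonal, $\Pi$ is the orthogonal projection onto an affine subspace containing $v$. Start from $b=\Pi0$, and repeat the following at most $\lceil4B^2\rceil+1$ times.

1. Apply the decoder to the signs of $b_{k+1},\dots,b_{2k}$. If the result satisfies the formula, output it and stop.
2. Otherwise run the estimator on the pair (4.4), obtaining $t$. Replace $b$ by $\Pi(b-t/B^2)$.

Step 1 succeeds whenever $\Delta(b)\le\eta$. Indeed, let $c$ attain the minimum defining $\Delta(b)$. The first $k$ coordinates give $|1-c|\le2\eta$. Hence $\sum_{i\le2k}|b_i-x_i|\le6\eta k$, and at most $6\eta k$ of the signs are wrong.

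Initially $\|b-v\|^2\le\|v\|^2\le2$. Suppose that this bound holds at the start of a round and that step 1 fails. Then $\|b\|\le3$ and $\Delta(b)>\eta$, so Proposition 4.3 applies. With probability at least $1/\operatorname{poly}(d)$, the estimator returns $t$ satisfying (4.1). In that case
$$\|\Pi(b-t/B^2)-v\|^2\le\|b-v\|^2-\frac{2\langle t,b-v\rangle}{B^2}+\frac{\|t\|^2}{B^4}\le\|b-v\|^2-\frac1{B^2}.$$
This decrease can occur at most $2B^2$ times. The number of rounds is constant, so the procedure finds $w$ with inverse polynomial probability.

It remains to note that the procedure runs in polynomial time. The conditioning in (4.3) is performed by rejection, with success probability at least $\frac12$ per attempt. Normal variables and square roots are computed to polynomially many digits. The projections of $P$ and $P_0$ have bounded densities, as does $\langle A,b\rangle$ near the threshold in (4.3). Rounded draws can therefore be simulated with exponentially small variation error. Rounding in the update can be kept small enough to leave a decrease of $1/(2B^2)$ per round, for which the stated number of rounds suffices. We abort any execution that exceeds its time bound. By (A), NP = RP. $\square$

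**PROOFS OF PROPOSITION 1.1 AND COROLLARIES 1–3.** In each case we turn an algorithm for the stated task into an estimator of the kind in Theorem 4.1. We use the parameters $\varepsilon'=\varepsilon/16$ and $M=2$, except that $M=2K+1$ for Corollary 3.

Let $(P,P_0)$ be regular, with $\mu(P,P_\theta)\le\varepsilon'$. Draw $O(d/\varepsilon^2)$ observations from each distribution, and round each within Euclidean distance $\varepsilon'/2$. Adjoin to the second sample its reflection in 0. Call the empirical measures $\hat P$ and $R$.

Projections on unit vectors have densities bounded by 1, and symmetrizing does not increase the distance to $P_0$. So with probability at least $\frac12$,
$$\mu(\hat P,P_\theta)\le2\varepsilon',\qquad\mu(R,P_0)\le\varepsilon'.$$
Assume these bounds from now on.

*Proposition 1.1.* The depth of $\theta$ in $\hat P$ is at least $\frac12-2\varepsilon'$, so the promise holds. A point of depth at least $\varepsilon$ in $\hat P$ has depth at least $\varepsilon'$ in $P_\theta$. By (2.2), it satisfies (4.1).

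*Corollary 1.* We have $\mu(\hat P,R_\theta)\le3\varepsilon'\le\varepsilon$. If $\mu(\hat P,R_t)\le1-\varepsilon$, then
$$\mu(P_t,P_\theta)\le1-\varepsilon+3\varepsilon'\le1-\varepsilon'.$$
By (2.1), $t$ satisfies (4.1).

*Corollary 2.* A distribution centrosymmetric about $t$ gives mass at least $\frac12$ to each closed halfspace containing $t$. If it lies within $\frac12-\varepsilon$ of $\hat P$, then $t$ has depth at least $\varepsilon$ in $\hat P$. The argument for Proposition 1.1 now applies.

*Corollary 3.* The projections of $P_0$ are symmetric and unimodal. Thus centered intervals have the most mass for their length, and $s_\alpha(u)/\alpha$ is nondecreasing in $\alpha$. From $\mu(\hat P,P_\theta)\le2\varepsilon'$ we get
$$|\operatorname{med}(u)-\langle u,\theta\rangle|\le s_{4\varepsilon'}(u),\qquad\operatorname{MAD}(u)\ge s_{1/2-4\varepsilon'}(u).$$
Hence $O(\theta)\le4\varepsilon'/(\frac12-4\varepsilon')\le\varepsilon$, and the promise holds.

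The interval $\langle u,\theta\rangle\pm s_{1-\varepsilon'}(u)$ contains at least a fraction $1-5\varepsilon'>\frac12$ of the projected data. It therefore contains $\operatorname{med}(u)$, and $\operatorname{MAD}(u)\le2s_{1-\varepsilon'}(u)$. So $O(t)\le K$ implies (4.1) with $M=2K+1$. $\square$

**PROOF OF PROPOSITION 6.1.** For the analysis take $\theta=0$. Put $\ell=\log(1/\varepsilon)$, let $\xi$ be standard normal, and let $C$ denote varying absolute constants. The hypothesis implies that, for any vector $u$ and function $\psi$ of bounded variation,
$$|\hat P\psi(\langle u,X\rangle)-E\psi(\|u\|\xi)|\le\varepsilon\times(\text{total variation of }\psi).\tag{8.11}$$

Let $\mathcal W$ be the set of weights $\omega\in[0,1]^n$ on the data with $\hat P\omega\ge1-9\varepsilon$. Put $m(\omega)=\hat P[\omega X]$. Let $\Lambda_t(\omega)$ be the largest eigenvalue of $\hat P[\omega(X-t)(X-t)^{\mathrm T}]$.

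*Some $\omega^*\in\mathcal W$ has $\Lambda_0(\omega^*)\le1+C\varepsilon\ell^2$.* By the minimax theorem, it suffices to treat one positive semidefinite matrix $\Sigma$ of trace 1 at a time. That is, we need $\omega\in\mathcal W$ with $\hat P[\omega\zeta]\le1+C\varepsilon\ell^2$, where $\zeta=X^{\mathrm T}\Sigma X$.

Let $g\sim N(0,\Sigma)$. For fixed $X$, the event $\{\langle g,X\rangle^2\ge\zeta/4,\ \|g\|\le2\}$ has probability at least $0.6-0.25>\frac13$. By (8.11),
$$\tfrac13\hat P\{\zeta>32\ell\}\le\sup_{\|u\|\le2}\hat P\{\langle u,X\rangle^2>8\ell\}\le3\varepsilon.$$
So $\omega=1\{\zeta\le32\ell\}$ belongs to $\mathcal W$. For $\zeta\le32\ell$,
$$E_g\min(\langle g,X\rangle^2,256\ell^2)\ge\zeta E\min(\xi^2,8\ell)\ge(1-\varepsilon)\zeta.$$
By (8.11), the $\hat P$-average of the left side is at most $E\|g\|^2+512\varepsilon\ell^2$. Since $E\|g\|^2=1$, the claim follows.

*Every $\omega\in\mathcal W$ satisfies*
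$$\|m(\omega)\|^2\le6\varepsilon(\Lambda_0(\omega)-1)+C\varepsilon^2\ell.\tag{8.12}$$
Fix a unit vector $u$. Put $y=\langle u,X\rangle$ and $F=\{|y|\le2\sqrt\ell\}$. From (8.11) and $\hat P(1-\omega)\le9\varepsilon$,
$$\hat P(F^c)\le3\varepsilon,\qquad|\hat P[\omega y1_F]|\le C\varepsilon\sqrt\ell,\qquad\hat P[\omega y^21_F]\ge1-C\varepsilon\ell.$$
Cauchy–Schwarz gives
$$|\hat P[\omega y1_{F^c}]|^2\le3\varepsilon(\Lambda_0(\omega)-1+C\varepsilon\ell),$$
and (8.12) follows.

*The algorithm.* Given $t$, use semidefinite programming to find $\omega\in\mathcal W$ minimizing $\Lambda_t$ to within $\varepsilon$. Replace $t$ by $t'=m(\omega)/\hat P\omega$.

By (8.12), $\|m(\omega^*)\|\le C\varepsilon\ell$. Thus
$$\Lambda_t(\omega^*)\le\Lambda_0(\omega^*)+2\|t\|\,\|m(\omega^*)\|+\|t\|^2\le1+C\varepsilon\ell^2+2\|t\|^2.$$
For the chosen $\omega$, it follows that
$$\Lambda_0(\omega)\le\Lambda_t(\omega)+2\|t\|\,\|m(\omega)\|\le1+C\varepsilon\ell^2+3\|t\|^2+\|m(\omega)\|^2.$$
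Substitute this in (8.12). For small enough $\varepsilon_0$ we obtain
$$\|t'\|\le C\varepsilon\ell+\|t\|/2.$$
The coordinatewise median has norm at most $C\varepsilon\sqrt d$. Starting there, $O(\log(2d))$ iterations give the result. $\square$
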